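# A Local Search Framework for Scattered Sparsity on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a set of nodes in a graph $G$ *scattered* if it makes up at most one ninth of every connected set with more than $\ell$ nodes. Consider any nonnegative objective that is a sum of terms on cliques of $G$. We show that a simple local search does as well, up to an arbitrarily small additive error, as **every** vector with a scattered support of size at most $s$. The output has at most $3s+\ell$ nonzeros, and no convexity or conditioning is assumed. For $d$ nodes and maximum degree $\Delta$, the algorithm solves $d(2\Delta)^{O(\ell)}$ subproblems in at most $\ell$ variables per bit of accuracy. This is polynomial for random supports whose density is below a fixed inverse power of $2\Delta$.

There are two main consequences. First, signals with such supports can be recovered efficiently from $O(s\log(d/s))$ Gaussian measurements in any known dictionary where each atom is non-orthogonal to at most $\Delta$ others, whatever its coherence. Second, consider a discrete optimization problem of bounded degree. From a copy of any solution, corrupted at random at a small constant rate, we find an equally good solution in polynomial time. We also locate a sharp threshold, at density $1/3$, for exact $\ell_0$-minimization with sparse matrices.

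## 1. Introduction

Hegde, Indyk and Schmidt (2015) showed that a graph on the coordinates of a signal can make sparse recovery both fast and sample-efficient. Their weighted graph model contains the supports with few connected components. They project onto it approximately through a prize-collecting Steiner forest problem, and the restricted isometry property (RIP) turns these projections into a recovery algorithm.

In many applications, the graph also describes which *variables interact*. Neighboring pixels are blurred together, nearby atoms of a dictionary overlap, and adjacent features are correlated. Two nearly parallel columns already destroy the RIP. Projection then becomes a sparse regression problem, which is hard in general (Natarajan, 1995; Foster et al., 2015). So we ask: which supports can be handled efficiently when the interactions along the graph are *arbitrary*?

Our answer is a model dual to the weighted graph model, consisting of the supports that have small overlap with every large connected set. For a graph $G$ on $[d]$, a set $T$ is **$(\theta,\ell)$-scattered** if $|S\cap T|\le\theta|S|$ for every connected $S$ with $|S|>\ell$. A function on $\Omega^d$ is **$G$-local** if it is a sum of real-valued terms, each depending only on the coordinates in a clique of $G$. The domain $\Omega$ is arbitrary.

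**Theorem 1.** *Let $G$ have maximum degree at most $\Delta$, let $F:\Omega^d\to[0,\infty)$ be $G$-local, and let $z\in\Omega^d$. Given $s,\ell\in[d]$ and $\varepsilon>0$, a deterministic algorithm returns a point $\hat x$ that differs from $z$ in at most $3s+\ell$ coordinates and satisfies*
$$F(\hat x)\le F(\beta)+\varepsilon$$
*for every $\beta$ that differs from $z$ on a $(1/9,\ell)$-scattered set of size at most $s$. The algorithm solves $d\,(2\Delta)^{O(\ell)}\log(2+sF(z)/\varepsilon)$ subproblems. Each one minimizes a positive combination of $F$ and the Hamming distance to $z$ over at most $\ell$ coordinates.*

The framework has three features.

- **Generality.** Only locality is required of $F$. The competitor $\beta$ need not be optimal, locally optimal, or identifiable.
- **No loss in the objective.** There is no approximation factor. For integer-valued $F$, the choice $\varepsilon=1/2$ gives $F(\hat x)\le F(\beta)$.
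- **Efficiency.** The cost is exponential only in $\ell$. For fixed $\Delta$ and $\ell=O(\log d)$, the model contains $2^{\Omega(d)}$ supports, including almost all supports of a small constant density.

We apply Theorem 1 to sparse recovery in Section 4 and to NP-hard optimization with noisy predictions in Section 5. Section 6 contains the sharp threshold for $\ell_0$-minimization.

### 1.1. Related work

**Coherent dictionaries and correlated designs.** Signal-space methods recover dictionary-sparse signals if they are supplied with a near-optimal projection (Blumensath, 2011; Davenport et al., 2013). We construct such a projection for scattered supports and all dictionaries with a sparse Gram matrix. General-purpose guarantees instead inflate the sparsity by a restricted condition number (Axiotis & Sviridenko, 2021).

Kelner et al. (2021) handle ill-conditioned Gaussian designs whose precision matrix has low treewidth. Graphlet screening (Jin et al., 2014) examines connected subgraphs of a sparse Gram matrix, under conditioning assumptions and for polynomially rare signals. Chandrasekaran et al. (2025) treat random supports under arbitrary designs, with a sample size polynomial in $s$ and $\log d$. We need a sparse Gram matrix and obtain $O(s\log(d/s))$ samples, even when $s$ is proportional to $d$.

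**Optimization with predictions.** Cohen-Addad et al. (2024), Ghoshal et al. (2025) and Aamand et al. (2025) use noisy copies of an optimal solution to improve approximation ratios. They allow error rates close to $1/2$. We need a small error rate and obtain exact solutions.

**Decoding.** The analysis of sparse codes has long used the fact that random errors have no large dense connected sets (Kovalev & Pryadko, 2013; Gottesman, 2014). Lemma 4 is a weighted form of that argument.

The closest algorithmic result is a recent preprint (arXiv:2612.37329). It computes minimum-weight corrections for all quantum LDPC codes in linear expected time under weak local stochastic noise. For decoding it is faster than our algorithms, and we claim no new decoding result. In that problem, the hidden vector exactly satisfies a known system of parity checks. Theorem 1 is a worst-case statement about arbitrary objectives and arbitrary competitors.

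**Local search.** On bounded-degree graphs, searching all changes of $s$ coordinates takes time exponential only in $s$ (Szeider, 2011; Fellows et al., 2012). Combining local search with continuation in an $\ell_0$ penalty is an established heuristic (Hazimeh & Mazumder, 2020). Our algorithm is of this kind. Its analysis rests on an invariant modeled on the prize-collecting objective.

### 1.2. Preliminaries

Logarithms are to base two, and $\Delta\ge1$. A node set is connected if it induces a connected subgraph, and its components are those of the induced subgraph. Two sets are *separated* if they are disjoint and no edge joins them. For node weights $w_i$, we put $w(S)=\sum_{i\in S}w_i$.

## 2. The scattered sparsity model

We allow node weights so that the model also covers graphs of unbounded degree.

**Definition 2.** Given weights $w_i\ge1$, a set $T$ is *$(\theta,L)$-scattered for $w$* if $w(S\cap T)\le\theta\,w(S)$ for every connected $S$ with $w(S)>L$.

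We use two *standard weightings*: the uniform weights $w_i=\log(2e\Delta)$ and the degree weights $w_i=\deg(i)+1$. Both satisfy $\deg(i)<2^{w_i}$. For uniform weights and $L=\ell\log(2e\Delta)$, Definition 2 agrees with the definition in the introduction.

We start by counting connected sets.

**Lemma 3.** *For a standard weighting and any node $v$,*
$$\sum_{S\ni v,\ S\text{ connected}}2^{|S|-w(S)}\le1 .$$

*Proof.* Let $c_i=2^{1-w_i}$. Let $Z_v^{h}$ be the sum of $\prod_i c_i$ over the subtrees of $G$ that are rooted at $v$ and have depth at most $h$, where the product runs over the nodes of the subtree. With $Z_v^{-1}=0$, we have
$$Z_v^h\le c_v\prod_{u\sim v}(1+Z_u^{h-1}).$$
For uniform weights, $c_v=1/(e\Delta)$, and induction gives $Z_v^h\le1/\Delta$. For degree weights, $c_v=2^{-\deg(v)}$, and induction gives $Z_v^h\le1$. The lemma follows because every connected set has a spanning tree. □

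Next, we show that sparse random sets belong to the model.

**Lemma 4.** *Fix a standard weighting and $\kappa>9$. Let $T$ be a random set with $\Pr[J\subseteq T]\le2^{-\kappa w(J)}$ for all $J\subseteq[d]$. With probability at least $1-1/d$, the set $T$ is $(1/9,L)$-scattered for $w$, where $L=\frac{18\log d}{\kappa-9}$.*

*Proof.* A union bound over the subsets of $S$ gives
$$\Pr[w(S\cap T)>w(S)/9]\le2^{|S|-\kappa w(S)/9}.$$
By Lemma 3, the sum over connected sets with $w(S)>L$ is at most $d\,2^{-(\kappa/9-1)L}=1/d$. □

For this value of $L$, we have $2^{O(L)}=d^{O(1/(\kappa-9))}$.

## 3. Optimization over scattered supports

Fix a standard weighting and $L\ge1$. We call a set *small* if it is connected and has weight at most $L$. Define
$$H(x)=w(\{i:x_i\ne z_i\}),\qquad \Phi_\lambda(x)=H(x)+\lambda F(x).$$
Both functions are $G$-local. The *subproblem on $S$* is to minimize $\Phi_\lambda$ over the coordinates in $S$, keeping the others fixed. We assume that this minimum is attained, as it is in all our applications.

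### 3.1. Algorithm

The algorithm changes one small set at a time, and only when the gain exceeds a third of the weight of that set. When no such move remains, it doubles $\lambda$. In this section, $s>0$ is a budget on weight.

**Algorithm 1**

```
function SCATTER-SEARCH(F, z, s, L, ε)
    if F(z) = 0 then return z
    x ← z,  λ ← 1/F(z)
    while λ < 3s/ε do                                  ▷ One stage
        spent ← 0
        while there are a small set S and a point x', equal to x
              outside S, with Φ_λ(x') < Φ_λ(x) − w(S)/3 do
            x ← x',  spent ← spent + w(S)              ▷ One move
            if H(x) > 3s or spent ≥ 9s then return x
        λ ← 2λ
    return x
```

### 3.2. Analysis

Fix a competitor $\beta$ such that $T=\{i:\beta_i\ne z_i\}$ is $(1/9,L)$-scattered for $w$ and $w(T)\le s$. Let $D(x)=\{i:x_i\ne\beta_i\}$. Let $x^U$ be the point that equals $x$ on $U$ and $\beta$ elsewhere. For a local function $f$, we write
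$$f[x;U]=f(x^U)-f(\beta).$$

A clique meets at most one of several pairwise separated sets $U_1,\dots,U_m$. Therefore
$$f\Big[x;\bigcup_jU_j\Big]=\sum_jf[x;U_j]. \tag{1}$$
If these sets cover $D(x)$, the left side equals $f(x)-f(\beta)$. We also use the identity
$$\Phi_{2\lambda}[x;U]=2\Phi_\lambda[x;U]-H[x;U]. \tag{2}$$

The difficulty is that $D(x)$ can develop large components, which no move can undo. We show that these arise only where the algorithm has gained enough to pay for them. Give each set the *net worth*
$$\pi(U)=2\,w(U\cap T)-\tfrac13\,w(U),$$
and consider the following invariant of the pair $(x,\lambda)$.

> **(I)** There is a set $R\supseteq D(x)$ such that every component $U$ of $R$ satisfies $\Phi_\lambda[x;U]\le\pi(U)$.

**Lemma 5.** *Invariant (I) holds throughout the run of* SCATTER-SEARCH.

*Proof.* We check the initial state and the two kinds of update.

**Initialization.** Take $R=T=D(z)$ and let $U$ be a component of $T$. By (1) and $F\ge0$,
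$$F[z;U]=F(z)-F(z^{T\setminus U})\le F(z).$$
Also $H[z;U]=-w(U)$. Hence $\Phi_\lambda[z;U]\le1-w(U)\le0\le\pi(U)$.

**A move from $x$ to $x'$ on $S$.** Replace $R$ by $R\cup S$, which covers both $D(x)$ and $D(x')$. The component $U$ that contains $S$ is the union of $S$ and some old components $U_1,\dots,U_m$. All other components, and the entries of $x$ on them, are unchanged. By (1),
$$\Phi_\lambda[x';U]=\sum_j\Phi_\lambda[x;U_j]+\Phi_\lambda(x')-\Phi_\lambda(x)\le\sum_j\pi(U_j)-\tfrac13w(S)\le\pi(U).$$
The last step uses $\sum_jw(U_j\cap T)\le w(U\cap T)$ and $w(U)\le w(S)+\sum_jw(U_j)$.

**Doubling $\lambda$.** At this point no move is available. We treat each component $U$ of $R$ separately.

*Case 1: $w(U)>L$.* We keep $U$. Since $H[x;U]\ge-w(U\cap T)$, Equation (2) gives
$$\Phi_{2\lambda}[x;U]\le2\pi(U)+w(U\cap T)=\pi(U)+3\,w(U\cap T)-\tfrac13w(U)\le\pi(U).$$
The last inequality holds because $T$ is scattered.

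*Case 2: $w(U)\le L$.* We replace $U$ by $U\cap D(x)$. Each component $C$ of this set is small and is a component of $D(x)$. By (1), resetting $x$ to $\beta$ on $C$ would lower $\Phi_\lambda$ by exactly $\Phi_\lambda[x;C]$. No move is available, so $\Phi_\lambda[x;C]\le w(C)/3$.

On $C\setminus T$ we have $x_i\ne\beta_i=z_i$, and thus $H[x;C]\ge w(C)-2w(C\cap T)$. Equation (2) now gives
$$\Phi_{2\lambda}[x;C]\le\tfrac23w(C)-w(C)+2\,w(C\cap T)=\pi(C).$$

The new set $R$ still covers $D(x)$, and its components are exactly the sets checked in the two cases. □

We can now prove the main guarantee.

**Theorem 6.** *The output $\hat x$ of* SCATTER-SEARCH *satisfies $H(\hat x)\le3s+L$. Moreover, $F(\hat x)\le F(\beta)+\varepsilon$ for every $\beta$ that differs from $z$ on a set of weight at most $s$ that is $(1/9,L)$-scattered for $w$.*

*Proof.* A move increases $H$ by at most $L$, and the algorithm stops once $H$ exceeds $3s$. This proves the first claim.

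For the second claim, sum (I) over the components of $R$ and use $\pi(R)\le\frac53w(T)$. At all times,
$$H(x)+\lambda F(x)\le\lambda F(\beta)+\tfrac83w(T)\le\lambda F(\beta)+3s. \tag{3}$$
Apart from the trivial case $F(z)=0$, the algorithm can stop in three ways.

- If $H(x)>3s$, then (3) gives $F(x)<F(\beta)$.
- If *spent* reaches $9s$, then $\Phi_\lambda$ has fallen by more than $3s$ during the stage. Applying (3) at the start of the stage gives $\lambda F(x)\le\Phi_\lambda(x)<\lambda F(\beta)$.
- If $\lambda\ge3s/\varepsilon$, then (3) gives $F(x)\le F(\beta)+\varepsilon$.

The algorithm does not depend on $\beta$, so the bound holds for all competitors at once. □

It remains to bound the running time.

**Theorem 7.** SCATTER-SEARCH *has $O(\log(2+sF(z)/\varepsilon))$ stages. After $G$ has been read, each stage needs at most $d2^L+9s4^L$ subproblems and $(d+s)2^{O(L)}$ further operations.*

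*Proof.* The bound on the number of stages is immediate. By Lemma 3, there are at most $d2^L$ small sets. Their nodes have degree below $2^L$. So in time $d2^{O(L)}$ we can generate them by adding one node at a time, and list for every node $v$ the small sets that contain $v$ or a neighbor of $v$.

At the start of a stage, we put all small sets in a queue. We repeatedly remove a set and solve its subproblem. If this yields a move, we add to the queue the lists of all nodes of that set. By locality, the best gain of every other small set is unchanged. Hence no move is available when the queue is empty.

Suppose that $w_v\le L$ and that $S$ is on the list of $v$. Then $S\cup\{v\}$ is connected and has weight at most $2L$, and each such union arises from at most two sets $S$. By Lemma 3, the list has at most $4^L$ entries. Finally, the moves of a stage that do not stop the algorithm involve fewer than $9s$ nodes, counted with multiplicity. □

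*Proof of Theorem 1.* Apply Theorems 6 and 7 with the uniform weight $\omega=\log(2e\Delta)$, the budget $\omega s$, and $L=\omega\ell$. □

## 4. Sparse recovery with scattered supports

Let $\Psi\in\mathbb R^{N\times d}$ be a dictionary. Its *Gram graph* $G$ joins two columns if they are not orthogonal. We assume only that $G$ has maximum degree at most $\Delta$. In particular, columns may be nearly parallel or linearly dependent. Translates of finitely many filters of bounded support on a grid are one example.

Let $\mathcal M_{s,\ell}$ be the set of vectors whose support has size at most $s$ and is $(1/9,\ell)$-scattered in $G$. Every set of size at most $s$ is $(1/9,9s)$-scattered, so we may assume $\ell\le9s$.

### 4.1. Model projection

In the terminology of Hegde et al. (2015), the following is a tail approximation with ratio one, up to an additive $\varepsilon$.

**Theorem 8.** *Given $b\in\mathbb R^N$ and $\varepsilon>0$, we can compute $\hat\beta$ with $\|\hat\beta\|_0\le3s+\ell$ and*
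$$\|b-\Psi\hat\beta\|^2\le\min_{\beta\in\mathcal M_{s,\ell}}\|b-\Psi\beta\|^2+\varepsilon^2 .$$
*Given $\Psi^\top\Psi$, $\Psi^\top b$ and $\|b\|^2$, this takes $d(2\Delta)^{O(\ell)}\log(2+s\|b\|/\varepsilon)$ arithmetic operations.*

*Proof.* Expanding the square shows that $F(x)=\|b-\Psi x\|^2$ is $G$-local. Apply Theorem 1 with $z=0$. For the subproblem on $S$, try each subset of $S$ as the support and solve the resulting least squares problem in at most $\ell$ unknowns. □

### 4.2. Recovery

We observe $y=X\Psi\beta+\xi$, where $X\in\mathbb R^{n\times N}$ and $\xi$ is noise. Following Blumensath (2011), we start from $\beta^0=0$ and obtain $\beta^{t+1}$ by applying Theorem 8 to
$$b^t=\Psi\beta^t+X^\top(y-X\Psi\beta^t).$$
Let $m=7s+2\ell$, and let $P_J$ be the orthogonal projector onto the span of the columns of $\Psi$ indexed by $J$.

**Theorem 9.** *Suppose that $\frac34\|\Psi x\|^2\le\|X\Psi x\|^2\le\frac54\|\Psi x\|^2$ whenever $\|x\|_0\le m$. Then for every $\beta\in\mathcal M_{s,\ell}$ and every $\xi$,*
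$$\|\Psi(\beta^t-\beta)\|\le2^{-t}\|\Psi\beta\|+4\nu+2\varepsilon,$$
*where $\nu=\max_{|J|\le m}\|P_JX^\top\xi\|\le\frac{\sqrt5}{2}\|\xi\|$.*

*Proof.* Let $r_t=\Psi(\beta^t-\beta)$. Expanding the guarantee of Theorem 8 gives
$$\|r_{t+1}\|^2\le2\langle b^t-\Psi\beta,\,r_{t+1}\rangle+\varepsilon^2 .$$
Here $b^t-\Psi\beta=(I-X^\top X)r_t+X^\top\xi$. Both $r_t$ and $r_{t+1}$ lie in the span of a set $J$ of at most $m$ columns, and $\|P_J(I-X^\top X)P_J\|\le1/4$. So the inner product is at most $(\|r_t\|/4+\nu)\|r_{t+1}\|$. This yields
$$\|r_{t+1}\|\le\tfrac12\|r_t\|+2\nu+\varepsilon,$$
and the theorem follows by induction. The bound on $\nu$ holds because $\|XP_J\|\le\sqrt5/2$. □

The hypothesis of Theorem 9 places no condition on $\Psi$. For any fixed $\Psi$ and $m\le d$, a matrix with independent $N(0,1/n)$ entries satisfies it with probability $1-2e^{-cn}$ once $n\ge Cm\log(ed/m)$, where $c$ and $C$ are absolute constants (Candès et al., 2011). This leads to a result for regression with correlated features.

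**Corollary 10.** *Fix $\kappa>9$. Let $\Sigma$ be a known covariance matrix with at most $\Delta$ nonzero off-diagonal entries per row. Let $\beta$ have arbitrary values on a uniformly random support of size $1\le s\le(2e\Delta)^{-\kappa}d$. We observe $n\ge C's\log(ed/s)$ independent samples $(a,\langle a,\beta\rangle+\eta)$, with $a\sim N(0,\Sigma)$ and independent $\eta\sim N(0,\sigma^2)$. With probability $1-O(1/d)$, we can compute a $12s$-sparse $\hat\beta$ with*
$$\|\Sigma^{1/2}(\hat\beta-\beta)\|\le C'\sigma\sqrt{\frac{s\log(ed/s)}n}+\varepsilon,$$
*where $C'$ is an absolute constant. Given a bound $\Gamma\ge\sigma+\|\Sigma^{1/2}\beta\|$, the number of real arithmetic operations is polynomial in $d$, $n$ and $\log(2+\Gamma/\varepsilon)$, independently of the spectrum of $\Sigma$.*

*Proof.* Factor $\Sigma=\Psi^\top\Psi$ with $\Psi$ of full row rank. After division by $\sqrt n$, the design matrix is $X\Psi$, where $X$ has independent $N(0,1/n)$ entries and can be computed from the data.

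The support contains any fixed $J$ with probability at most $(s/d)^{|J|}$. By Lemma 4, with probability $1-1/d$ we have $\beta\in\mathcal M_{s,\ell}$ for a known $\ell\le9s$ with $(2\Delta)^{\ell}\le d^{O(1/(\kappa-9))}$. In particular, $m\le25s$.

Condition on an $X$ that satisfies the hypothesis of Theorem 9. Each $P_JX^\top\xi$ is then a centered Gaussian vector of dimension at most $m$, with covariance of norm at most $5\sigma^2/(4n)$. Gaussian concentration and a union bound over $J$ give $\nu^2=O(\sigma^2s\log(ed/s)/n)$ with probability $1-1/d$. Now apply Theorem 9 with accuracy $\varepsilon/4$ and $t=O(\log(2+\Gamma/\varepsilon))$. □

## 5. Optimization with noisy predictions

We now take $z$ to be a prediction of a good solution. Fix an alphabet size $q$ and an arity $k$. An *instance* is a sum $F$ of terms, each given by a table on at most $k$ variables with values in $\{0,\dots,M\}$. The graph $G$ joins variables that share a term. Let $N$ be the number of variables plus the number of terms.

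Weighted Max-Cut and Max-$k$-SAT have this form. So do coloring, weighted independent set and weighted vertex cover, with large penalties for the hard constraints.

**Theorem 11.** *Fix $\kappa>9$ and an instance $F$. Suppose that an arbitrary assignment $\beta$ is observed in one of two ways.*

*(a) The graph $G$ has maximum degree at most $\Delta$, and we receive $z$. For every set $J$, the probability that $z_i\ne\beta_i$ for all $i\in J$ is at most $p^{|J|}$, where $p=(2e\Delta)^{-\kappa}$. Here $\beta$ may be random as well.*

*(b) The graph $G$ is arbitrary, and every term supplies a vote for $\beta_i$ for each of its variables $i$. The votes are independent, and each is wrong with probability at most $p=2^{-2\kappa k-2}$.*

*Then with probability at least $1-1/d$, we find $\hat x$ with $F(\hat x)\le F(\beta)$. The running time is $O(N^{1+c/(\kappa-9)}\log(2+M))$, where $c$ depends only on $k$ and $q$. In particular, if $\beta$ is optimal, then so is $\hat x$.*

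*Proof.* In case (a), we use uniform weights, and the hypothesis of Lemma 4 holds by assumption.

In case (b), we use degree weights and let $z_i$ be the plurality vote. We may assume that variable $i$ occurs in $m_i\ge1$ terms, so that $w_i\le km_i$. If $z_i\neq\beta_i$, then at least half of the votes for $i$ are wrong. This has probability at most $(4p)^{m_i/2}\le2^{-\kappa w_i}$, independently for different $i$. So Lemma 4 applies again.

Run SCATTER-SEARCH with $L$ from Lemma 4, $s=w([d])$ and $\varepsilon=1/2$. Theorem 6 and integrality give $F(\hat x)\le F(\beta)$. After merging terms with the same variables, a node of a small set occurs in at most $2^{kL}$ terms. Hence enumeration solves each subproblem in time $2^{O(L)}$, and Theorem 7 gives the running time. □

For example, there is an absolute constant $p>0$ such that Max-Cut on cubic graphs can be solved exactly in time $O(d^{1.01})$, given an optimal cut with each label flipped independently with probability $p$. Such a prediction has linearly many errors. With one vote per edge endpoint, as in the model of Aamand et al. (2025), exact solution in polynomial time extends to all graphs.

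**Dependence on the degree.** In case (a), $p$ must decrease polynomially in $\Delta$ unless $\mathrm{NP}=\mathrm{RP}$. Maximum independent set is NP-hard on graphs of maximum degree three (Garey & Johnson, 1979). Replace each node by a clique of $r$ copies, and each edge by a complete bipartite graph. This preserves the optimum and gives maximum degree at most $\Delta=4r-1$.

Let $\beta$ select an independent uniformly random copy of each node of a maximum independent set. Then the uninformative prediction $z=0$ satisfies the condition in (a) with $p=1/r=4/(\Delta+1)$.

## 6. A sharp threshold for $\ell_0$-minimization

Theorem 1 competes only with scattered vectors. We now ask for the sparsest solution of $Xx=y$ among *all* vectors, under the promise that some solution is scattered. In this section, $G$ joins columns of $X$ that have a nonzero entry in a common row, and all weights equal one.

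**Theorem 12.** *Fix $k\ge4$. Consider rational systems $Xx=y$ with at most $k$ nonzeros in each row and column, and with a solution $\beta$ whose support is $(\theta,\ell)$-scattered.*

*(a) If $\theta<1/3$, then given $X$, $y$ and $\ell\geq1$, a sparsest solution can be found in time $2^{O(\ell)}$ times a polynomial in the input size.*

*(b) For every $\theta>1/3$, there is a constant $\ell$ for which finding a sparsest solution is NP-hard, even if $\beta$ is given.*

### 6.1. Algorithm

Let $X$ have $n$ rows, let $F(x)$ count the violated equations, and let $z=0$. We start with $x=0$ and $\lambda=\lambda_0=2^{-\lceil\log n\rceil}$. A stage doubles $\lambda$ and sets $x'=x$. It then applies the following operations for as long as one of them strictly decreases $\Phi_\lambda(x')$:

1. Change $x'$ on a connected set of at most $\ell$ nodes.
2. Reset $x'$ to $x$ on a component, of any size, of $\{i:x'_i\ne x_i\}$.

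At the end of the stage, we set $x=x'$. We stop after the first stage with $\lambda>\ell$. The second operation is analogous to the pruning phase of the Goemans–Williamson scheme.

*Proof of Theorem 12(a).* We use the notation of Section 3.2. Since $F(\beta)=0$, all quantities $F[x;U]$ are nonnegative.

We begin with a counting fact. If $U\subseteq D(x)\cup D(x')$ is connected, then
$$H[x;U]+H[x';U]\le0\quad\Longrightarrow\quad|U|\le\ell. \tag{4}$$
Indeed, each node of $U\setminus T$ contributes at least $1$ to the sum, and each node of $U\cap T$ contributes at least $-2$. So the premise forces $|U\cap T|\ge|U|/3$.

We claim that after every stage, each component $C$ of $D(x)$ satisfies $|C|\le\ell$ and $\Phi_\lambda[x;C]\le0$. Initially this holds because $C\subseteq T$ and $\lambda_0n\le1$.

Suppose that the claim holds for $(x,\lambda)$, and let $x'$ be the result of the stage at $2\lambda$. Let $U$ be a component of $D(x)\cup D(x')$. Each component of $\{i:x_i'\ne x_i\}$ is contained in $U$ or separated from it, and resetting it does not decrease $\Phi_{2\lambda}$. By locality, the effects of these resets add up. Therefore
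$$H[x';U]\le\Phi_{2\lambda}[x';U]\le\Phi_{2\lambda}[x;U]\le-H[x;U],$$
where the last step uses (1), (2) and the induction hypothesis. By (4), $|U|\le\ell$. So every component $C$ of $D(x')$ could be reset to $\beta$ by the first operation. It follows that $\Phi_{2\lambda}[x';C]\le0$, which proves the claim.

At the end, $\lambda F[x;C]\le-H[x;C]\le\ell<\lambda$. Hence $F[x;C]=0$ and $H[x;C]\le0$ for every component $C$, and $x$ is a solution.

Let $x^*$ be a sparsest solution. Every component $C$ of $D(x^*)$ has $F[x^*;C]=0$, because these nonnegative numbers sum to zero. It also has $H[x^*;C]\le0$, since otherwise resetting $C$ to $\beta$ would give a sparser solution. By (4), every component $U$ of $D(x)\cup D(x^*)$ has at most $\ell$ nodes. The first operation cannot improve $x$, so $H[x;U]\le H[x^*;U]$. Summing over $U$ shows that $x$ is sparsest.

For the running time, we may assume $\ell\le d$. The values of $\Phi_\lambda$ are multiples of $\lambda_0$ between $0$ and $d+2\ell n$, so there are polynomially many operations. Each one examines $d2^{O(\ell)}$ sets. A subproblem is solved by guessing the zero coordinates and the satisfied equations, and taking a basic solution of the resulting linear system. Each operation either copies earlier entries or applies an affine map of polynomial bit length, so all bit lengths stay polynomial. □

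### 6.2. Hardness

*Proof of Theorem 12(b).* We adapt the reduction of Natarajan (1995). Exact cover by triples is NP-hard even if every element lies in at most three triples (Garey & Johnson, 1979). Fix a large integer $t$.

**Subdivision.** For each triple $A$ and each $u\in A$, create a *chain* of new elements $v_1,\dots,v_{2t}$. Replace $u$ by $v_1$ in $A$, and add the pairs $\{v_1,v_2\},\{v_2,v_3\},\dots,\{v_{2t},u\}$. An exact cover contains $\{v_{2t},u\}$ precisely when it contains the modified triple. So the new instance is equivalent to the old one. Let $n_0$ be its number of elements.

**The linear system.** Give each element a *reserve* path of $t+1$ variables. Give each incidence between a set and an element an *arm*, which is a path of $t$ variables. We impose three kinds of equations:

- Consecutive variables on a path are equal.
- The last variables of the arms of each set are equal. This takes one or two equations per set.
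- For each element, the first variables of its reserve and of its arms sum to one. We call these variables the *hub* of the element.

Every row and column has at most four nonzeros. In any solution, each element has a nonzero reserve or a nonzero arm, and all arms of a set carry the same value. Hence every solution has at least $tn_0$ nonzeros, and this bound is attained if and only if an exact cover exists.

**A scattered solution.** Let $\beta$ equal one on the reserves and zero on the arms, and let $T$ be its support. Consider a connected set $S$ with $|S|>t$ that meets exactly $j$ hubs. If $S$ meets a reserve, it also meets the corresponding hub. So $|S\cap T|\le(t+1)j$.

Suppose that $j\ge2$. A path from one hub to the next traverses two complete arms of a set. Thus the $j$ elements are connected in the element–set incidence graph by incidences whose arms lie entirely in $S$. Take a minimal tree of such incidences that contains these elements. It contains no other elements, and its set nodes have degree two or three. If $g$ of them have degree three, the tree has $2(j-1)-g$ edges.

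If $g\ge2$, the tree contains a complete chain of each of these $g$ triples, and these chains are disjoint. So in all cases $g\le1+j/(2t)$. Every edge of the tree accounts for $t$ nodes of $S\setminus T$, and therefore
$$|S\setminus T|\ge\left(2t-\tfrac12\right)j-3t .$$
This bound is trivially true for $j\le1$ as well. Combining the two bounds gives
$$|S\cap T|\le\frac{t+1}{3t+1/2}\,\big(|S|+3t\big).$$
Choose $t$ so that the fraction is below $\theta$. Then $T$ is $(\theta,\ell)$-scattered for a sufficiently large constant $\ell$. □

## 7. Limitations

The densities and error rates that we prove are far smaller than those met in practice. We do not know the best constant in place of $1/9$ in Theorem 1, since the threshold of Theorem 12 concerns a different task. The output of SCATTER-SEARCH is sparse, but it need not be scattered. Finally, Section 4 requires exact orthogonality outside the Gram graph, so dictionaries with weak long-range correlations are not covered.
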